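# Item-Level Anytime-Valid LLM Leaderboards via Optional Stopping under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language model (LLM) leaderboards are built by running a fixed benchmark several times. Scores are noisy and items differ, so the hypothesis that one model does not beat another constrains only an average of item means. Products of item-wise evidence then form a supermartingale from run to run, but not within a run, and Gao et al. (2026) left item-level inference open. We prove an optional stopping theorem for this situation. Suppose nonnegative factors whose means average to at most one are revealed in a fresh random order in each run. Then their running product, halved within runs and unchanged at their ends, is an $e$-process. The constant 2 works for all benchmark sizes, numbers of runs and distributions, and it cannot be lowered below 1.31. As a result, block-factorized leaderboards can be inspected after every item with no loss at completed runs. More generally, every order-invariant test martingale for i.i.d. data remains valid, up to the same factor, on reshuffled heterogeneous data. For sampling without replacement from a fixed list, the factor can be replaced by an additive constant. We also control the error when the dependent groups of items are unknown.

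## 1 Introduction

An LLM leaderboard makes claims about expected scores on a fixed benchmark. Decoding and judging are random, so these claims need error control. Evaluation is expensive, so one wants to stop as soon as a claim is established. Sequential tests for i.i.d. data allow this, but a benchmark is not an i.i.d. stream: its items have different means, and each appears exactly once per run.

Gao et al. (2026) showed that the difference matters. In their simulations, an i.i.d. procedure with nominal family-wise error rate (FWER) 0.05 had FWER 0.574 on independent heterogeneous items. Their method, BB-EDGE, restores validity by multiplying evidence over independent blocks and reporting only after complete runs. It therefore pays for the whole benchmark before certifying even the most obvious comparison, and it needs the blocks to be known. They name item-level inference under heterogeneity and cross-item dependence as the remaining problem.

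Behind this problem is a basic probabilistic question. Hoeffding (1956, 1963) showed that, at a fixed sample size, neither heterogeneity nor sampling without replacement makes a sum more variable than its i.i.d. counterpart. What remains of this comparison at a stopping time? It cannot hold exactly, because a run that starts badly tends to recover, and a stopping rule can wait for the recovery. We show that this advantage is worth at most a universal factor, however many runs are available, and that the factor need not be paid at the end of a run.

Our contributions are as follows.

1. We prove an optional stopping theorem for reshuffled products (Theorem 1). It allows unbounded factors, arbitrary mixtures, and arbitrary adaptation between runs. The proof constructs an explicit dominating supermartingale.
2. We obtain a closed-form leaderboard that is valid after every item and contains every BB-EDGE edge at every completed run (Corollary 1). A variant needs only a bound on the size of the dependent groups, not their membership (Theorem 4).
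3. We extend Hoeffding's comparison to stopping times for all order-invariant test martingales, with factor 2 (Theorem 2). For a fixed list, the error probability is at most $\alpha+O(\alpha^2)$, uniformly over lists and martingales (Theorem 3).

## 2 Related Work

**LLM Leaderboards.** Gu et al. (2026) rank models sequentially from a stream of pairwise preferences. Khosravi and Huo (2026) give item-level rank confidence sequences for i.i.d. items and for a nonrandom score matrix read in random order. Gao et al. (2026) treat the expected score of a randomized protocol on a fixed benchmark, which is our target too. We keep their blocks, their proportional stakes and their use of the $e$-Holm rule of Hartog and Lei (2025).

**Sampling without Replacement.** Maximal inequalities and confidence sequences for a fixed list were developed by Serfling (1974), Bardenet and Maillard (2015), and Waudby-Smith and Ramdas (2020, 2024). The betting methods recenter each draw at the null mean of the remaining entries. With noisy scores, the null does not determine that mean. Shao (2000) extended Hoeffding's comparison to increasing convex functions of the maximal partial sum of negatively associated variables. For one product of a fixed list, this yields Ville's inequality with an extra factor $\mathrm e$. It does not cover stopped expectations, mixtures or adaptation. Optimal stopping in urns was studied by Shepp (1969) and O'Brien (1983).

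**Anytime-Valid Inference.** Products of independent factors with average mean at most one are $e$-values by the AM–GM inequality. Arguments of this kind support tests that are updated after complete groups of observations (Turner et al., 2021). Under the same average-mean condition, Ming et al. (2026) control a supremum over stakes at a fixed sample size. Spertus et al. (2024) obtain observation-level tests of a stratified mean by minimizing a product of supermartingales over all null vectors of stratum means. Our result needs no such minimization, since it shows that the given product is already valid up to a constant.

## 3 Statistical Framework for Item-Level Leaderboards

**Reshuffled Evaluation.** There are $L$ models with item scores in $[0,1]$. The benchmark is divided into $M$ blocks, and block $m$ contains a fraction $w_m$ of the items. A block may be a single item or a whole dialogue. Replicate $r$ occupies the times $(r-1)M<t\le rM$ and visits every block once. At time $t$, all models are evaluated on block $I_t$. Let $\mathcal F_t$ be the information available afterwards. Given $\mathcal F_{t-1}$, the label $I_t$ is uniform on the blocks not yet visited in the current replicate.

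**Ranking via Certified Edges.** Fix an ordered pair of models $(a,b)$. Let $Y_{m,r}\in[0,1]$ be $(1+d)/2$, where $d$ is their average score difference on block $m$ in replicate $r$. We assume that $Y_{m,r}$ has mean $\nu_m$ given $\mathcal F_{t-1}$ and $I_t=m$. This holds when blocks are executed independently and the order does not affect the scores. Dependence within a block and between models is unrestricted.

The expected advantage $\Delta_{ab}$ satisfies $\sum_m w_m\nu_m=(1+\Delta_{ab})/2$. For a margin $\tau\in[0,1)$, an edge $a\to b$ asserts that $\Delta_{ab}>\tau$. Its null hypothesis is

$$\sum_{m=1}^M w_m\nu_m\le\mu_0:=\frac{1+\tau}{2}.\tag{1}$$

**Anytime Validity.** An $e$-process is a nonnegative adapted process $E$ with $\mathbb E[E_T;\,T<\infty]\le1$ for every stopping time $T$ under the null. We require that the probability of ever reporting a false edge be at most $\alpha$, including at times inside a replicate.

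## 4 Methodology

**Drift within a Replicate.** Take two blocks with nonrandom evidence factors $3/2$ and $1/2$. Stop after one draw if it is $3/2$, and otherwise take both. The expected product is $9/8$, although the factors average to one. Moreover, a bound on this gain for one replicate would ordinarily compound over replicates. The construction below avoids that in three steps.

**Normalized Factors.** Let $\rho$ be a probability distribution on a finite grid of stakes $\lambda\in[0,1)$, and put $\lambda_m=\lambda w_m/\max_jw_j$. Let $\widehat Y_{m,r}\in[0,1]$ be predictions made before replicate $r$. When $I_t=m$, set

$$X_t(\lambda)=\frac{1+\lambda_m(Y_{m,r}-\widehat Y_{m,r})}{1-\beta_r(\lambda)},\qquad \beta_r(\lambda)=\frac1M\sum_{j=1}^M\lambda_j(\widehat Y_{j,r}-\mu_0).\tag{2}$$

The denominator makes the $M$ means average to at most one under (1).

**Reshuffled $e$-Process.** Define

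$$K_t=\int\prod_{s\le t}X_s(\lambda)\,\rho(d\lambda),\qquad \kappa_t=\begin{cases}1,&M\text{ divides }t,\\[1pt] 1/2,&\text{otherwise,}\end{cases}\qquad E_t=\kappa_tK_t.\tag{3}$$

We write $E_{ab,t}$ for the process of the pair $(a,b)$.

**Confidence Graph Construction.** The $e$-Holm rule reports $a\to b$ at time $t$ if

$$E_{ab,t}\ge\frac1\alpha+\sum_{i\ne j}\Big(\frac1\alpha-E_{ij,t}\Big)^+.\tag{4}$$

Raising any of the $E_{ij,t}$ never removes an edge. To report in the middle of a block, give each unfinished item the score difference $-1$ in the direction being tested. Since (2) increases in $Y_{m,r}$, any edge reported in this way would also be reported when the block ends. It is therefore enough to prove validity at the times $t$.

## 5 Theoretical Analysis

The main theorem does not use the form of (2). From now on, $\rho$ is any probability measure, the $X_t(\lambda)$ are any nonnegative adapted factors, and $K_t$ is defined by (3). All functions of $\lambda$ and the data are jointly measurable. Proofs are in the appendix.

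**Assumption 1.** For every time $t$ in replicate $r$ and every $\lambda$:

1. Given $\mathcal F_{t-1}$, the adapted label $I_t$ is uniform on the labels not yet drawn in replicate $r$.
2. We have $\mathbb E[X_t(\lambda)\mid\mathcal F_{t-1},I_t]\le x_{r,I_t}(\lambda)$, where the $x_{r,m}(\lambda)\ge0$ are $\mathcal F_{(r-1)M}$-measurable and $\frac1M\sum_m x_{r,m}(\lambda)\le1$.

**Remark 1.** The numbers $x_{r,m}(\lambda)$ need not be known, and a single one may be as large as $M$. They may depend on earlier replicates in any way.

The second condition appears stronger than requiring the product over a replicate to be an $e$-value. For convex nulls such as (1), it is only a normalization.

**Proposition 1.** *Let $\mathcal N$ be a nonempty convex set of tuples $(P_1,\dots,P_M)$ of block laws. Let $f_1,\dots,f_M\ge0$ have finite positive means on $\mathcal N$. Then $\prod_m\int f_m\,dP_m\le1$ throughout $\mathcal N$ if and only if there are constants $c_m>0$ with $\prod_mc_m=1$ such that*

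$$\frac1M\sum_m\int c_mf_m\,dP_m\le1\quad\text{throughout }\mathcal N.$$

Thus a block-factorized $e$-value can be rewritten, without changing its value, so that the next theorem applies.

**Theorem 1 (Optional stopping under reshuffling).** *Under Assumption 1, there is a nonnegative supermartingale $S$ with $S_0=1$ and $\kappa_tK_t\le S_t$ for all $t$. Hence, for every stopping time $T$ and every $\alpha\in(0,1)$,*

$$\mathbb E[\kappa_TK_T;\,T<\infty]\le1,\qquad \mathbb P\big(\exists t:\ \kappa_tK_t\ge1/\alpha\big)\le\alpha.$$

No other interpolation between replicates can gain more than a factor 2. Suppose $K$ is a martingale under some null law, and let $E'$ be an $e$-process that is at least $K$ at the ends of replicates. Then $E'_t\le K_t$ almost surely under that law. Otherwise, stopping at $t$ on $\{E'_t>K_t\}$, and at the end of the replicate elsewhere, would give an expectation above one.

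**Corollary 1 (Item-level leaderboards).** *In the setting of Section 3, the procedure (2)–(4) has the following properties.*

1. *The probability that it ever reports a false edge is at most $\alpha$.*
2. *At the end of each replicate, it reports every edge reported by BB-EDGE with the same stakes, mixture weights and predictions.*
3. *Suppose the blocks have equal weights, $\tau=0$ and $\widehat Y_{m,1}=1/2$. Let $\Delta=\Delta_{ab}>0$, and let some stake in $[\Delta/3,2\Delta/3]$ have mixture weight $\rho_0>0$. If*
$$\frac{18}{\Delta^2}\log\frac{2L(L-1)}{\alpha\rho_0}\le k\le M,$$
*then $a\to b$ is reported at time $k$ with probability at least $1-2\exp(-k\Delta^2/8)$.*

The number of evaluations required in the last part does not grow with the benchmark.

**Comparison with I.I.D. Sampling.** Let $P_1,\dots,P_M$ be laws on a standard Borel space, with average $\bar P$. An *order-invariant test martingale* for $\bar P$ is an infinite sequence of symmetric functions $f_t(v_1,\dots,v_t)\ge0$, with $f_0=1$, that forms a martingale under i.i.d. sampling from $\bar P$. In *reshuffled sampling*, the labels satisfy Assumption 1(1), and the observation $V_t$ has law $P_{I_t}$ given $(\mathcal F_{t-1},I_t)$.

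**Theorem 2.** *Under reshuffled sampling, every order-invariant test martingale for $\bar P$ and every stopping time $T$ satisfy*

$$\mathbb E[\kappa_Tf_T(V_1,\dots,V_T);\,T<\infty]\le1.$$

Any test or confidence sequence justified by such martingales therefore has error at most $2\alpha$ for the pooled law $\bar P$. This covers mixture likelihood ratios (Robbins, 1970), sub-Gaussian mixture boundaries (Howard et al., 2021), and universal-portfolio confidence sequences (Orabona and Jun, 2024). In particular, the FWER of 0.574 quoted in the introduction depends on the items being read in a fixed order. After reshuffling, it is at most 0.1.

For classical sampling without replacement, the loss is additive.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If each $P_m$ in Theorem 2 is a point mass and $T\le M$, then*

$$\mathbb E\big(f_T(V_1,\dots,V_T)-C\big)^+\le1.$$

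*Consequently, $\mathbb P(\max_{t\le M}f_t\ge1/\alpha)\le\alpha/(1-C\alpha)$ for all $\alpha<1/C$.*

**Unknown Dependence.** Finally, we allow the $M$ units to be dependent.

**Assumption 2.** Given $\mathcal F_{(r-1)M}$, the order in replicate $r$ is uniform and independent of the $M$ outcomes, and the units can be split into $\chi$ classes, each consisting of mutually independent outcomes. The classes need not be known. The factor of unit $m$ is a function of $\lambda$ and of that unit's outcome, chosen before the replicate. Its conditional mean $x_{r,m}(\lambda)$ satisfies $\frac1M\sum_mx_{r,m}(\lambda)\le1$.

Such classes exist if the items form unknown independent groups of size at most $\chi$. They also exist if the items have an unknown dependency graph of maximum degree below $\chi$.

**Theorem 4.** *Under Assumption 2, the process $K_t^{[\chi]}=\int\prod_{s\le t}X_s(\lambda)^{1/\chi}\rho(d\lambda)$ satisfies*

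$$\mathbb P\big(\exists t:\ \kappa_tK_t^{[\chi]}\ge\mathrm e/\alpha\big)\le\alpha.$$

*For the factors (2), rule (4) applied to $\kappa_tK_t^{[\chi]}/\mathrm e$ has FWER at most $\alpha$. With any exponent larger than $1/\chi$, the displayed bound fails for every constant in place of $\mathrm e$.*

## 6 Examples

The following calculations show why the hypotheses and constants are needed.

**The Order Must Be Random.** Take equal weights, $\tau=0$ and $\nu_m=(1+\Delta)/2$ for all $m$. Read the blocks in a fixed order, and let $k\le M/(1+\Delta)$. Setting $Y=0$ on all blocks after the $k$th produces a null law with the same first $k$ observations. So no valid procedure certifies the edge by time $k$ with probability above $\alpha$.

For instance, take $M=12{,}032$, the size of MMLU-Pro, and $\Delta=0.2$. A fixed order has power at most $\alpha$ for more than 10,000 items. With ten models, $\alpha=0.05$ and the 41 stakes of Gao et al., the conservative bound in Corollary 1 requires fewer than 5,400.

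**The Constant Is at Least 1.31.** Let one factor equal $1+s$ and the others equal $1-s/(M-1)$. Stop at the large factor if it arrives by time $uM$, and otherwise stop at $M$. As $M\to\infty$,

$$\mathbb E[K_T;T<M]\to\frac{(1+s)(1-\mathrm e^{-su})}{s},\qquad \mathbb E[K_T;T=M]\to(1-u)(1+s)\mathrm e^{-s}.$$

For $s=5/3$ and $u=5/6$, the limits exceed $1.201$ and $0.0839$. Any divisor replacing 2 in (3) must therefore exceed $1.201/0.9161>1.31$.

**Ville's Inequality Can Fail without Replacement.** The list $(1.43,\,1.43,\,1.43,\,0.71,\,0)$ has mean one. The running product reaches $1.43$ if the first draw is $1.43$, or if the first three draws are $0.71,\,1.43,\,1.43$. These events have total probability $0.7>1/1.43$. So $C$ cannot be zero in Theorem 3.

**Order Invariance Is Needed.** Let half of the $P_m$ be point masses at 0 and half at 1. Let $f_t$ be the conditional probability that $M$ fair coin tosses are balanced, given the first $t$ tosses, divided by its initial value. This is a test martingale for $\bar P$, but it is not symmetric for $t>M$. Under reshuffling, it reaches $2^M/\binom M{M/2}\ge\sqrt M$ surely. Setting it to zero after time $M$ gives a symmetric supermartingale, so Theorem 2 does not extend to all of those either.

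## 7 Conclusion

Randomizing the order of each replicate makes block-factorized evidence valid at every item. The price is a factor 2 inside a replicate and nothing at its end. The same inequality carries order-invariant sequential methods for i.i.d. data over to heterogeneous data, and it yields error control when the dependent groups are unknown.

**Limitation.** We have not determined the best constant in Theorem 1, which lies between 1.31 and 2. The constant $C$ from our proof is very large, so Theorem 3 is informative only as $\alpha\to0$. Within a replicate, stakes adapt only through the mixture. Theorem 4 requires a bound on $\chi$, and the leaderboard guarantees require that the order of evaluation not affect the scores. We report no experiments.

## Appendix

## A Proofs

### A.1 Proof of Proposition 1

Sufficiency is the AM–GM inequality.

For necessity, the mean vectors $z=(\int f_m\,dP_m)_m$ form a convex subset of $(0,\infty)^M$. This set is disjoint from the open convex set $U=\{u\in(0,\infty)^M:\prod_mu_m>1\}$. Hence some $c\ne0$ satisfies $c^\top z\le c^\top u$ for all such $z$ and all $u\in U$.

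Since $U$ is closed under increasing coordinates, $c\ge0$. If some $c_m$ were zero, then $\inf_Uc^\top u=0<c^\top z$, a contradiction. We may therefore scale $c$ so that $\prod_mc_m=1$. Then $\inf_Uc^\top u=M$ by AM–GM, which gives $c^\top z\le M$. ∎

### A.2 A potential for sampling without replacement

As in the method of Burkholder (1984), we exhibit a function that dominates the payoff and decreases on average. Its exact values at the two ends of a replicate keep the constant from compounding.

**Lemma 1.** *Let $x_1,\dots,x_M\ge0$ have sum $M$, and write $\Pi(A)=\prod_{m\in A}x_m$ for $A\subseteq[M]$. There is a set function $\Phi$, depending continuously on $x$, such that*

1. *$\Phi(A)\ge\Pi(A)$ for all $A$;*
2. *$\Phi(\varnothing)=2$ and $\Phi([M])=2\,\Pi([M])$;*
3. *$\sum_{m\notin A}\{\Phi(A\cup\{m\})-\Phi(A)\}\le0$ for all $A$.*

*Proof.* Put $\delta_m=x_m-1$ and $q_m=x_m\mathrm e^{-\delta_m}\in[0,1]$. Define

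$$D(A)=\sum_{m\notin A}\delta_m,\qquad W(A)=\prod_{m\in A}q_m,\qquad B=\Pi([M]).$$

Since $\sum_m\delta_m=0$, we have $\Pi=W\mathrm e^{-D}$ and $B=W([M])\le W(A)$. Let

$$g(d)=\begin{cases}0,&d\le-2,\\ (1+d/2)^2,&-2\le d\le0,\\ 1+d,&d\ge0,\end{cases}\qquad\qquad \Phi=\Pi+(W-B)+B\,g(D).$$

Property 1 holds because $W\ge B$ and $g\ge0$. Property 2 holds because $D(\varnothing)=D([M])=0$ and $g(0)=1$. Property 3 uses two scalar inequalities.

The first is

$$q_m\delta_m^2/4\le1-q_m.\tag{5}$$

It is equivalent to $\mathrm e^\delta\ge1+\delta+\delta^2/4+\delta^3/4$ at $\delta=\delta_m$. For $-1\le\delta\le3$, this follows from $\mathrm e^\delta\ge1+\delta+\delta^2/2+\delta^3/6$. For $\delta\ge3$, add the next Taylor term and use $\delta^4/24\ge\delta^3/12$.

The second is that, for all real $d$ and $\delta$,

$$g(d-\delta)-g(d)+\delta g'(d)\le\frac{\delta^2}{4(1+d^+)}.\tag{6}$$

For $d\le0$, this holds because $g'$ is $\tfrac12$-Lipschitz. For $d>0$, put $z=\delta-d$. The left side is then $g(-z)-1+z$, and there are three cases.

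- If $z\le0$, it equals $0$.
- If $0\le z\le2$, it equals $z^2/4$, and $\delta^2\ge z^2+2zd\ge z^2(1+d)$.
- If $z\ge2$, it equals $z-1$, and $\delta^2=\{(z-1)+(1+d)\}^2\ge4(z-1)(1+d)$.

This proves (6).

Now fix $A$, drop it from the notation, and let $Q=W\sum_{m\notin A}(1-q_m)$. Then

$$W-B=W\Big(1-\prod_{m\notin A}q_m\Big)\le Q.\tag{7}$$

Also $B\le Wq_m$ for each $m\notin A$, so (5) gives

$$B\sum_{m\notin A}\delta_m^2/4\le Q.\tag{8}$$

Adding $m$ to $A$ changes $\Pi$ by $\Pi\delta_m$, changes $W$ by $-W(1-q_m)$, and changes $D$ by $-\delta_m$. By (6) and (8), the sum in property 3 is at most

$$\Pi D-Q-BDg'(D)+\frac Q{1+D^+}=D\big\{W\mathrm e^{-D}-Bg'(D)\big\}-\frac{QD^+}{1+D^+}.\tag{9}$$

If $D\le0$, then $W\mathrm e^{-D}\ge B\ge Bg'(D)$, so (9) is nonpositive. If $D>0$, then $g'(D)=1$, and (7) gives

$$W\mathrm e^{-D}-B\le(W-B)\,\mathrm e^{-D}\le\frac Q{1+D}.$$

So (9) is again nonpositive. ∎

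### A.3 Proof of Theorem 1

Fix $\lambda$ and write $K_t(\lambda)=\prod_{s\le t}X_s(\lambda)$. By adding the same nonnegative number to all $x_{r,m}(\lambda)$ in a replicate, we may assume that their sum is $M$. Let $\Pi_r$ and $\Phi_r$ be the functions of Lemma 1 for this list. They are $\mathcal F_{(r-1)M}$-measurable.

For $t$ in replicate $r$, put $\xi_t=X_t(\lambda)/x_{r,I_t}(\lambda)$, with $\xi_t=1$ when the denominator is zero. In that case $X_t(\lambda)=0$ almost surely. Thus

$$X_t(\lambda)=x_{r,I_t}(\lambda)\,\xi_t\ \text{ a.s.},\qquad \mathbb E[\xi_t\mid\mathcal F_{t-1},I_t]\le1.$$

For $(r-1)M\le t\le rM$, let $A_t=\{I_s:(r-1)M<s\le t\}$ and define

$$S_t(\lambda)=\tfrac12\,K_{(r-1)M}(\lambda)\,\Phi_r(A_t)\prod_{(r-1)M<s\le t}\xi_s.$$

Replacing $\frac12\Phi_r$ by $\Pi_r$ in this formula gives $K_t(\lambda)$. By property 1, $S_t(\lambda)\ge K_t(\lambda)/2$. By property 2, $S_t(\lambda)=K_t(\lambda)$ at both ends of the replicate. In particular, the definitions for consecutive replicates agree, and $S_0(\lambda)=1$.

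Conditioning first on $I_t$ and then using property 3,

$$\mathbb E[\xi_t\Phi_r(A_t)\mid\mathcal F_{t-1}]\le\frac1{M-|A_{t-1}|}\sum_{m\notin A_{t-1}}\Phi_r(A_{t-1}\cup\{m\})\le\Phi_r(A_{t-1}).$$

So $S_t(\lambda)$ is a nonnegative supermartingale. By Tonelli's theorem, so is $S_t=\int S_t(\lambda)\rho(d\lambda)$, and $S_t\ge\kappa_tK_t$ almost surely. Optional stopping and Ville's inequality complete the proof. ∎

### A.4 Proof of Corollary 1

*Part 1.* We have $|\beta_r(\lambda)|<1$, and the factors (2) are positive. Under (1), $\sum_m\lambda_m(\nu_m-\mu_0)\le0$, so

$$\frac1M\sum_m\{1+\lambda_m(\nu_m-\widehat Y_{m,r})\}\le1-\beta_r(\lambda).$$

Hence Assumption 1 holds for every true null. By Theorem 1, the average of $E_{ij,t}$ over the true nulls is an $e$-process.

If (4) rejects a true null $(a,b)$, then $E_{ab,t}-1/\alpha$ is at least the sum of $1/\alpha-E_{ij,t}$ over the other true nulls. Their average is then at least $1/\alpha$. The probability that this ever happens is at most $\alpha$.

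*Part 2.* Let $\psi(u)=-\log(1-u)-u$. For $u\in[0,1)$ and $z\ge-1$, we have $1+uz\ge\exp\{uz-\psi(u)z^2\}$ (Fan et al., 2015). Also $1/(1-\beta)\ge\mathrm e^\beta$ for $\beta<1$. The product of (2) over replicate $r$ is therefore at least

$$\exp\sum_m\Big\{\lambda_m(Y_{m,r}-\mu_0)-\psi(\lambda_m)(Y_{m,r}-\widehat Y_{m,r})^2\Big\}.$$

This is the BB-EDGE factor. The claim follows from $\kappa_{rM}=1$ and the monotonicity of (4).

*Part 3.* Let $\bar\nu=(1+\Delta)/2$, and consider the factors $\exp\{-\Delta(Y_{m,1}-\bar\nu)-\Delta^2/8\}$. By convexity, their conditional means are at most

$$\mathrm e^{\Delta\bar\nu-\Delta^2/8}\,(1-\nu_m+\nu_m\mathrm e^{-\Delta}).$$

These bounds average to at most one, by Hoeffding's lemma for a Bernoulli variable with mean $\bar\nu$. By Theorem 1 and Markov's inequality, the first $k$ observations average at least $\bar\nu-\Delta/4=1/2+\Delta/4$, except with probability at most $2\exp(-k\Delta^2/8)$.

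On that event, use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. For the stated stake,

$$\log K_k(\lambda)\ge k\lambda(\Delta-\lambda)/4\ge k\Delta^2/18.$$

Hence $E_{ab,k}\ge\rho_0K_k(\lambda)/2\ge L(L-1)/\alpha$, which implies (4). ∎

### A.5 Proof of Theorem 2

Choose refining finite partitions $\mathcal G_1,\mathcal G_2,\dots$ that generate the Borel $\sigma$-field. Let $f_t^{(j)}$ be the conditional expectation of $f_t$ under $\bar P^{\otimes t}$, given the $\mathcal G_j$-cells of its arguments.

The probability measures $f_t\,d\bar P^{\otimes t}$ are consistent and symmetric. They therefore define an infinite exchangeable sequence of cells of positive $\bar P$-mass. By de Finetti's theorem, there is a law $\rho_j$ on probability vectors $p$ over these cells such that, almost everywhere,

$$f_t^{(j)}(v_1,\dots,v_t)=\int\prod_{s\le t}\frac{p(G(v_s))}{\bar P(G(v_s))}\,\rho_j(dp),\tag{10}$$

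where $G(v)$ is the cell containing $v$. Under $P_m$, a factor in (10) has mean $\sum_GP_m(G)p(G)/\bar P(G)$. The average of these means over $m$ is $\sum_Gp(G)=1$. Theorem 1 gives

$$\mathbb E[\kappa_Tf_T^{(j)};\,T<\infty]\le1.$$

By martingale convergence, $f_t^{(j)}\to f_t$ almost everywhere under $\bar P^{\otimes t}$. Since $P_m\le M\bar P$, the law of $(V_1,\dots,V_t)$ is at most $M^t\bar P^{\otimes t}$. The convergence therefore holds almost surely under reshuffled sampling, for all $t$ at once. Fatou's lemma finishes the proof. ∎

### A.6 Proof of Theorem 3

By (10), Jensen's inequality and Fatou's lemma, it suffices to treat $\Pi_k=\prod_{s\le k}x_{I_s}$ for a fixed nonnegative list with sum $M$. The probability bound then follows by stopping at the first crossing, or at $M$ if there is none. Put

$$D_k=\sum_{s\le k}(1-x_{I_s}),\qquad h=\frac12\sum_m(\sqrt{x_m}-1)^2=\sum_m(1-\sqrt{x_m}),\qquad\sigma^2=\sum_m(x_m-1)^2.$$

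The identity $x-1=(\sqrt x-1)^2+2(\sqrt x-1)$ gives $\sigma\le2h+2\sqrt{2h}$. We also have

$$\Pi_k\le\mathrm e^{-D_k},\qquad \mathbb E[\Pi_{k+1}-\Pi_k\mid\mathcal F_k]=\frac{\Pi_kD_k}{M-k},\qquad\mathbb E\sqrt{\Pi_k}\le\Big(1-\frac hM\Big)^k.\tag{11}$$

The last bound is Maclaurin's inequality. Let $n=\lceil M/2\rceil$.

*Step 1: late stopping.* Maclaurin's inequalities also show that $\mathbb E\Pi_k$ is nonincreasing in $k$. With $y_m=(1+x_m)/2$,

$$\tfrac12\,\mathbb E\Pi_n\le\sum_k\binom Mk2^{-M}\,\mathbb E\Pi_k=\prod_my_m\le\exp\Big\{-\sum_m(\sqrt{y_m}-1)^2\Big\}\le\mathrm e^{-h/8}.$$

Here we used $\log y\le(y-1)-(\sqrt y-1)^2$, $\sum_my_m=M$, and $|\sqrt{y_m}-1|\ge|\sqrt{x_m}-1|/4$.

For $n\le k<M$,

$$\mathbb ED_k^2=\frac{k(M-k)}{M(M-1)}\,\sigma^2\le\frac{M-k}{M}\,\sigma^2.$$

On $\{D_k>0\}$ we have $\Pi_k\le\Pi_k^{1/4}$. By Cauchy–Schwarz and (11), $\mathbb E[\Pi_kD_k^+]\le\sigma\mathrm e^{-h/4}\sqrt{(M-k)/M}$. Summing the drifts in (11),

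$$\mathbb E[\Pi_T;\,T>n]\le\mathbb E\Pi_n+\sum_{k=n}^{M-1}\frac{\mathbb E[\Pi_kD_k^+]}{M-k}\le2\mathrm e^{-h/8}+2\sigma\mathrm e^{-h/4}.$$

Since $\sigma\le2h+2\sqrt{2h}$, there is an absolute $h_0\ge8$ such that this is at most $1/h$ whenever $h\ge h_0$.

*Step 2: early stopping when $h\ge h_0$.* Take $C\ge1024\,\mathrm e^{24}$ and $\varepsilon=4/h\le1/2$. Define

$$\varphi(p)=p-\frac{\varepsilon p}{1+\varepsilon p/C},\qquad p\ge0.$$

Then $\varphi(p)\ge(p-C)^+$, $\ \frac12\le\varphi'\le1$, and $\varphi(1)\le1-3/h$. With $u=\varepsilon p/C$, direct calculation gives

$$\varphi(px)-\varphi(p)-\varphi'(p)\,p(x-1)=\varepsilon p(\sqrt x-1)^2\,\frac{u(1+\sqrt x)^2}{(1+u)^2(1+ux)}.$$

The fraction is at most 1, because $u(1+\sqrt x)^2\le(1+u)(1+ux)$ by Cauchy–Schwarz. For $x=x_m$, it is also at most $u(2+\sqrt{2h})^2\le8hu=32p/C$. Summing over the remaining entries, with $p=\Pi_k$,

$$(M-k)\,\mathbb E[\varphi(\Pi_{k+1})-\varphi(\Pi_k)\mid\mathcal F_k]\le\varphi'(p)\,pD_k+8p\min\{1,32p/C\}.\tag{12}$$

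The right side of (12) is at most $\sqrt p$. It vanishes at $p=0$. For $p>0$, use $D_k\le\log(1/p)$ and distinguish two cases.

- If $p\ge\mathrm e^{16}$, the first term is at most $-8p$, so the sum is nonpositive.
- If $p<\mathrm e^{16}$, the first term is at most $p\log^+(1/p)\le(2/\mathrm e)\sqrt p$. The second is at most $256p^2/C\le\sqrt p/4$, and $2/\mathrm e+1/4<1$.

Since $M-k\ge M/2$ for $k<n$, (11) and (12) yield

$$\mathbb E\varphi(\Pi_{T\wedge n})\le1-\frac3h+\frac2M\sum_{k\ge0}\Big(1-\frac hM\Big)^k=1-\frac1h.$$

Together with Step 1, this gives

$$\mathbb E(\Pi_T-C)^+\le\mathbb E\varphi(\Pi_{T\wedge n})+\mathbb E[\Pi_T;\,T>n]\le1.$$

*Step 3: the case $h<h_0$.* Now $\sigma\le\sigma_0:=2h_0+2\sqrt{2h_0}$. The list $x_m^2/(1+\sigma^2/M)$ has mean one, so Theorem 1 gives

$$\mathbb E\Pi_T^2\le2(1+\sigma^2/M)^M\le2\exp(\sigma_0^2).$$

Since $(p-C)^+\le p^2/(4C)$, the claim holds once also $C\ge\exp(\sigma_0^2)/2$. ∎

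### A.7 Proof of Theorem 4

We combine Theorem 1 with the coloring and Hölder argument of Janson (2004). The constant $\mathrm e$ arises as it does for geometric means of $p$-values (Vovk and Wang, 2020).

Write $X_t(\lambda)=x_{r,I_t}(\lambda)\,\xi_t$ as in A.3, now using the exact means from Assumption 2. For each class $j\le\chi$, define

$$X_t^{(j)}(\lambda)=\begin{cases}x_{r,I_t}(\lambda)^{1/\chi}\,\xi_t,&I_t\text{ is in class }j,\\ x_{r,I_t}(\lambda)^{1/\chi},&\text{otherwise.}\end{cases}$$

Then $\prod_jX_t^{(j)}=X_t$. Let $K^{(j)}$ be the mixture (3) formed from these factors.

Consider the filtration that records all completed replicates, the labels drawn so far in the current replicate, and the outcomes of those labels that lie in class $j$. The outcomes in class $j$ are mutually independent and independent of the order. In this filtration, the labels are therefore conditionally uniform, and $X_t^{(j)}$ has conditional mean $x_{r,I_t}^{1/\chi}$. The numbers $x_{r,m}^{1/\chi}$ average to at most one by Jensen's inequality. Theorem 1 shows that $U_j=\sup_t\log(\kappa_tK_t^{(j)})$ satisfies $\mathbb P(U_j>s)\le\mathrm e^{-s}$ for $s\ge0$.

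By Hölder's inequality, $K_t^{[\chi]}\le\prod_j(K_t^{(j)})^{1/\chi}$. Thus $U=\sup_t\log(\kappa_tK_t^{[\chi]})$ is at most $\frac1\chi\sum_jU_j$. With $\ell=\log(1/\alpha)$,

$$\mathbb P(U\ge\ell+1)\le\mathbb E(U-\ell)^+\le\frac1\chi\sum_j\mathbb E(U_j-\ell)^+\le\int_\ell^\infty\mathrm e^{-s}\,ds=\alpha.$$

The average of $K^{[\chi]}$ over the true nulls is a mixture of the same form, indexed by the pair of models and the stake. The argument in Part 1 of A.4 therefore gives the FWER bound.

For the last claim, take $M=\chi$. Let all factors in the first replicate equal one common variable, which is $N$ with probability $1/N$ and zero otherwise. With exponent $\gamma$, the product at time $M$ equals $N^{\gamma\chi}$ with probability $1/N$. A valid constant would have to be at least $N^{\gamma\chi-1}$ for every $N$, which is impossible if $\gamma>1/\chi$. ∎
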